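# When should identical communities receive identical incentives? Optimal reward and punishment under migration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a well-mixed public goods game with quadratic incentive cost and free terminal time, the cheapest reward or punishment is twice the amount at which cooperators and defectors break even. We ask whether this rule remains optimal when the population occupies identical sites that start at the same cooperation level and exchange migrants symmetrically, and the institution may treat the sites differently. On finite networks and flat tori the answer is decided by one number $\theta\in[0,1]$, a Gagliardo–Nirenberg constant of the habitat, which is the same for reward and punishment. The uniform rule is optimal for all initial and target levels if and only if $\theta=1$. As the initial level tends to zero with a fixed target above one half, the ratio of the minimal cost to the uniform cost tends to $\theta$. When $\theta<1$, unequal treatment can also reverse the cost ranking of reward and punishment. We obtain exact thresholds for the island model and the ring. On a sufficiently large periodic square, the leading total cost of promoting rare cooperators is set by the mass of the Townes soliton, and depends on neither the area nor the strength of the dilemma.

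*Keywords:* Evolutionary game dynamics; Institutional incentives; Optimal control; Migration; Gagliardo–Nirenberg inequality

## 1. Introduction

Public goods are vulnerable to free riding, and institutions respond by rewarding contributors or fining defectors. Both measures consume resources, so it matters how cheaply a given level of cooperation can be reached. Sasaki et al. compared the two measures at a fixed per capita incentive [1], and Chen et al. showed the advantage of switching from one to the other [2].

Wang, Chen and Szolnoki made the incentive a control variable and minimized its cumulative quadratic cost in a well-mixed population [3]. Their optimal reward and optimal punishment both equal twice the break-even incentive, and produce the same logistic trajectory. Later work treated combined incentives [4], observation errors [5] and, with a different cost, finite populations [6]. Wang et al. studied the prisoner's dilemma on regular networks by pair approximation [7]. They found punishment to be cheaper exactly when the initial fraction of cooperators exceeds the final fraction of defectors. In all these optimization problems, one incentive level applies to the whole population.

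An institution can also choose where to act. Simulations indicate that local information can lower its costs [8], and concentrated enforcement is a familiar idea in the theory of deterrence [9]. Recently, Aurachman and Punzo derived a node-dependent candidate feedback from a stationary Hamilton–Jacobi–Bellman (HJB) equation, leaving the diffusive coupling out of the optimized dynamics [10]. In mosquito population replacement, Duprez et al. gave parameter ranges in which uniform releases are or are not optimal [11]. These works do not decide whether the rule of [3] can be beaten in the situation that seems most favorable to it, where all communities are identical and start in the same state.

The closest mathematical precedent is the weak-noise theory of the Kardar–Parisi–Zhang equation, which amounts to controlling the growth rate in a *linear* heat equation at quadratic cost. Soliton-shaped optimizers were found there by Kolokolov and Korshunov [12], and justified through the Gagliardo–Nirenberg inequality by Gaudreau Lamarre, Lin and Tsai [13]. Smith, Meerson and Sasorov found the transition from uniform to elliptic profiles on a ring [14]. Our problem has this linear form only while cooperators are rare. At other frequencies, both selection and the effect of a shared incentive budget are nonlinear.

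In this work we add migration to the model of [3] and give a necessary and sufficient condition for the uniform rule to be globally optimal, for all initial and target levels, in the full nonlinear problem. The proof assigns to each spatial state an effective cooperation level that, under this condition, cannot be raised more cheaply than in a well-mixed population. When the condition fails, we determine the minimal cost to leading order for initially rare cooperators and give protocols that approach it.

## 2. Model and methods

### 2.1. Public goods game with local incentives

At each site, the game is that of [1, 3]. Groups of $n\ge2$ players are drawn from an infinite local population with cooperator fraction $x$. Each cooperator pays $c>0$ into a pool, which is multiplied by $r\in(1,n)$ and divided equally. A budget $nu$ per group is shared among its cooperators as a reward, or among its defectors as a fine. The mean payoff advantage of a cooperator is then $ug(x)-k$, where

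$$k=\frac{(n-r)c}{n}$$

measures the strength of the dilemma. For reward and punishment respectively, $g$ is

$$g_R(x)=\frac{1-(1-x)^n}{x},\qquad g_P(x)=\frac{1-x^n}{1-x}.$$

Both are polynomials with values in $[1,n]$ on $[0,1]$, and $g_R(x)=g_P(1-x)$. Statements without a subscript apply to both incentives.

### 2.2. Replicator equation with migration

We consider two kinds of habitat, each with a migration operator $\mathcal L$:

- A connected network of $M\ge2$ equally large patches, with $(\mathcal Lf)_i=\sum_j\mu_{ij}(f_j-f_i)$ and $\mu_{ij}=\mu_{ji}\ge0$.
- A torus $(\mathbb R/L\mathbb Z)^d$, with $\mathcal L=D\Delta$ and $D>0$.

We write $\langle f\rangle$ for the spatial mean, $\|f\|=\langle f^2\rangle^{1/2}$, and $\mathcal E(f)=-\langle f\mathcal Lf\rangle$. Thus $\mathcal E(f)$ equals $\frac1{2M}\sum_{i,j}\mu_{ij}(f_i-f_j)^2$ or $D\langle|\nabla f|^2\rangle$. The dynamics are

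$$\partial_tx=x(1-x)\,[ug(x)-k]+\mathcal Lx.\tag{1}$$

A control is any bounded measurable function $u\ge0$ of time and position. For a constant initial value in $(0,1)$, standard theory gives a unique strong solution. It is $C^1$ in space on a torus, obeys the comparison principle, and stays away from $0$ and $1$ on bounded time intervals.

### 2.3. Optimal control problem

Given $0<x_0<1-\delta<1$, we define

$$J^*=\inf_{u,\,t_f}J,\qquad J=\int_0^{t_f}\Big\langle\frac{(nu)^2}{2}\Big\rangle dt,\tag{2}$$

subject to (1), $x(0)\equiv x_0$ and $\langle x(t_f)\rangle\ge1-\delta$. Our results also hold if the target must be met at every site, since all the protocols we construct meet it there.

The *uniform rule* applies the solution of [3], $u=2k/g(x)$, at every site. The state then stays uniform and satisfies $\dot x=kx(1-x)$. The cost is

$$J^{\rm u}=\int_{x_0}^{1-\delta}p(x)\,dx,\qquad p(x)=\frac{2kn^2}{x(1-x)g(x)^2}.\tag{3}$$

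Its optimality for a single site is expressed by the identity

$$\frac{(nu)^2}2=p(x)\,x(1-x)[ug(x)-k]+\frac{n^2}2\Big(u-\frac{2k}{g(x)}\Big)^2.\tag{4}$$

Put $A=2kn^2/g(0)^2$ and $B=2kn^2/g(1)^2$. Then $(A,B)=(2k,2kn^2)$ for reward and $(2kn^2,2k)$ for punishment. Since $p(x)-A/x-B/(1-x)$ is bounded,

$$J^{\rm u}=A\ln\frac1{x_0}+B\ln\frac1\delta+O(1)\qquad(x_0,\delta<1/2).\tag{5}$$

Finally, we define the *habitat constant*

$$\theta=\inf_\phi\Theta(\phi),\qquad \Theta(\phi)=\frac{\langle\phi^2\rangle\big(\langle\phi^2\rangle+\mathcal E(\phi)/k\big)}{\langle\phi^4\rangle}.\tag{6}$$

Here $\phi$ ranges over *profiles*, meaning positive functions on the habitat, smooth in the case of a torus. Constant profiles show that $\theta\le1$. Equality holds precisely when

$$k\operatorname{Var}(\phi^2)\le\langle\phi^2\rangle\,\mathcal E(\phi)\quad\text{for all profiles }\phi.\tag{7}$$

The constant depends on the game only through $k$.

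## 3. Results

### 3.1. When the uniform rule is optimal

Our main result is the following criterion. Part (i) is proved in Appendix A, and the other parts in Appendix B.

**Theorem 1.** *Fix a habitat, the game, and either incentive.*

*(i) If $\theta=1$, then for all $0<x_0<1-\delta<1$ the uniform rule is the unique optimal control.*

*(ii) If $\theta<1$, there is $\bar x>0$ such that $J^*<J^{\rm u}$ for all $x_0<\bar x$ and $\delta<1/2$.*

*(iii) For any $\theta$, the uniform rule is optimal whenever $x_0\ge x_*$. For punishment, $x_*=x_P$ is the unique root of $g_P(x)=2nx^n$ in $(0,1)$. For reward, $x_*=x_R=1-x_P$.*

For the group size $n=5$ used in [3], we have $x_R\approx0.19$ and $x_P\approx0.81$. Although these levels differ, the habitats on which the uniform rule is always optimal are exactly the same for the two incentives.

The failure in (ii) does not require extremely rare cooperators. Take two patches with $\mu_{12}=k$, any $n\ge5$, and $\delta\le2/3$. Appendix D shows that uniform punishment is then suboptimal for every $x_0\le0.05$.

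### 3.2. Minimal cost when cooperators are rare

Rare cooperators can be multiplied in a small region, from which migration supplies the rest of the habitat. For a profile $\phi$, we therefore consider a two-stage protocol. The institution first applies the stationary incentive

$$u_\phi=\frac{2k}{g(0)}\,\Theta(\phi)\,\frac{\phi^2}{\langle\phi^2\rangle}\tag{8}$$

until a fixed positive cooperation level is guaranteed everywhere. It then follows the time schedule of the uniform rule from that level. Appendix B gives the switching time and proves the following bounds.

**Theorem 2.** *Fix a habitat, the game, and either incentive. For every profile $\phi$ and all $x_0,\delta\in(0,1/2)$,*

$$\theta A\ln\frac1{x_0}+B\ln\frac1\delta-C\ \le\ J^*\ \le\ \Theta(\phi)A\ln\frac1{x_0}+B\ln\frac1\delta+C_\phi,\tag{9}$$

*where $C$ and $C_\phi$ do not depend on $x_0$ or $\delta$. The two-stage protocol satisfies the upper bound. In particular, for fixed $\delta<1/2$,*

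$$\lim_{x_0\to0}J^*/J^{\rm u}=\theta.$$

On networks and on the ring, the infimum in (6) is attained. The corresponding protocol is therefore optimal up to a bounded additive cost. The coefficient of $\ln(1/\delta)$ is the same in (5) and (9), so targeting does not reduce the leading cost of removing the last defectors.

### 3.3. Explicit habitats

For a torus, put $\Lambda=kL^2/D$. Let $K(\nu)$ and $E(\nu)$ be the complete elliptic integrals with parameter $\nu$. Let $N=\int_{\mathbb R^2}Q^2\approx11.70$ be the mass of the Townes soliton, the positive radial decaying solution of $\Delta Q-Q+Q^3=0$. The next theorem is proved in Appendix C.

**Theorem 3.**

*(a) In the island model, where $\mathcal Lf=\mu(\langle f\rangle-f)$ on $M$ patches,*

$$\theta=1\iff\mu\ge\frac{M^2}{M-1}\,k.$$

*For every $\mu>0$, some profile $(s,1,\dots,1)$ with $s\ge1$ minimizes $\Theta$.*

*(b) On the ring ($d=1$), $\theta=1$ if and only if $\Lambda\le\pi^2$. For $\Lambda>\pi^2$ we have $\theta=4K(\nu)E(\nu)/\Lambda$, where $\nu$ is the smallest root in $(0,1)$ of*

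$$\Lambda=\frac{4K^2}{3}\Big[2-\nu+(1-\nu)\frac KE\Big].\tag{10}$$

*As $L\to\infty$, $\theta\sim\sqrt{12/\Lambda}$, and the incentive (8) of the centered minimizer tends to*

$$\frac{6k}{g(0)}\operatorname{sech}^2\!\big(z\sqrt{3k/D}\big).$$

*(c) On the periodic square ($d=2$), $\theta\le\min\{1,N/(2\Lambda)\}$, with equality if $\Lambda\le\pi$ or $\Lambda\ge3\pi$.*

*(d) For $d\ge3$, $\theta=0$ for all $L$ and $D$.*

On a long ring, the first stage thus peaks at six times the break-even incentive and acts on a region whose width does not grow with $L$. On a square with $\Lambda\ge3\pi$, Theorems 2 and 3 give the total cost over the habitat. For fixed $\delta<1/2$ and $x_0\to0$,

$$L^2J_R^*\sim ND\ln\frac1{x_0},\qquad L^2J_P^*\sim n^2ND\ln\frac1{x_0}.\tag{11}$$

The total cost of the uniform rule is proportional to $kL^2$, whereas neither factor appears in (11).

### 3.4. Comparison between reward and punishment

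Let $x_0,\delta<1/2$. The function $p_P-p_R$ is odd about $1/2$ and positive on $(0,1/2)$. Hence $J_P^{\rm u}<J_R^{\rm u}$ exactly when $x_0>\delta$, which is the criterion found in a different model in [7]. Subtracting the bounds (9) shows how targeting changes it.

**Corollary 4.** *On a fixed habitat, as $x_0\to0$ and uniformly in $\delta<1/2$,*

$$J_P^*-J_R^*=2k(n^2-1)\Big[\theta\ln\frac1{x_0}-\ln\frac1\delta\Big]+o\Big(\ln\frac1{x_0}\Big).$$

*The error is $O(1)$ on networks and on the ring. If $\delta=x_0^\alpha$ with fixed $\alpha>0$ and $x_0$ is small enough, punishment is cheaper when $\alpha>\theta$, and reward is cheaper when $\alpha<\theta$.*

For $\theta<\alpha<1$ and small $x_0$, an institution bound to equal treatment should therefore reward, while one that is free to target should punish.

## 4. Discussion

We have shown that identical communities in identical states need not be best served by identical incentives. The rule of [3] is optimal for all initial and target levels exactly when inequality (7) holds. That inequality concerns only rare cooperators, yet it controls the whole nonlinear problem, for every group size and for both incentives. This extends the coincidence between reward and punishment observed in [3].

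The criterion cannot be replaced by a small-perturbation test. In the island model, nearly constant profiles violate (7) only up to the threshold $\mu=4k$. The true threshold, $kM^2/(M-1)$, grows with the number of patches.

The results have several limits. They use the quadratic cost and free terminal time of [3], infinite local populations, and symmetric migration. The constants in (9) depend on the habitat. The profiles behind (11) and Theorem 3(d) become arbitrarily narrow, so those statements require that there be no prescribed cap on the local incentive.

Two questions remain open. When $\theta<1$ and $x_0<x_*$, we have bounded the minimal cost but have not computed it exactly. On the square, we expect $\theta=\min\{1,N/(2\Lambda)\}$ also for $\pi<\Lambda<3\pi$, but have not proved it in that range.

## Appendix A: Optimality of the uniform rule when $\theta=1$

We use a verification argument, which amounts to constructing a subsolution of the HJB equation. Let $\Phi:[0,1)\to[0,\infty)$ be a smooth convex bijection with $\Phi'>0$. Along a solution of (1), put

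$$\phi=\Phi(x),\qquad\rho=\phi^2,\qquad S=\langle\rho\rangle,\qquad Z=\|\rho\|/S\ge1.$$

Define the effective cooperation level $m$ by $\Phi(m)^2=S$. It is absolutely continuous in time, with $m(0)=x_0$. Jensen's inequality gives $m\ge\langle x\rangle$, so $m(t_f)\ge1-\delta$.

**Two inequalities.** We first claim that

$$\langle\Phi(x)\Phi'(x)\,\mathcal Lx\rangle\le-\mathcal E(\phi)\le kS-k\theta SZ^2.\tag{A1}$$

The second step is (6), which extends to positive $C^1$ functions by approximation. For the first, note that $(\Phi\Phi')'\ge\Phi'^2$. On a torus, integrate by parts. On a network, apply on each edge the Stroock–Varopoulos estimate

$$[\Phi\Phi'(a)-\Phi\Phi'(b)](a-b)\ge(a-b)\int_b^a\Phi'^2\ge[\Phi(a)-\Phi(b)]^2.$$

Next, let $q$ be strictly concave on $[0,\infty)$ with $q(0)=0$. Then

$$\langle\rho\,q(\rho)\rangle\le S\,q(SZ^2)\le S\,q(S)\,Z^2.\tag{A2}$$

The first step is Jensen's inequality with weight $\rho/S$. The second holds because $q(s)/s$ is strictly decreasing. It is strict unless $Z=1$, that is, unless $\rho$ is constant.

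**Reward.** Take $\Phi(x)=x/(1-x)$, for which $x(1-x)\Phi'=\Phi$. By (1) and (A1),

$$\tfrac12\dot S\le\langle u\,g_R(x)\rho\rangle-k\theta SZ^2.\tag{A3}$$

We have $\phi\,g_R(x)=F(\phi)$, where $F(\phi)=1+\phi-(1+\phi)^{1-n}$. This function is increasing and strictly concave, and $F(0)=0$. The function $q(\rho)=F(\sqrt\rho)^2$ has derivative $F'(\phi)\cdot F(\phi)/\phi$, a product of positive strictly decreasing factors. Hence (A2) applies and gives

$$\langle g_R(x)^2\rho^2\rangle=\langle\rho\,q(\rho)\rangle\le S^2g_R(m)^2Z^2.$$

Apply the Cauchy–Schwarz inequality in (A3), and use $\dot S/(2S)=\dot m/[m(1-m)]$. For $\theta=1$ we obtain, with $g=g_R$,

$$\dot m\le m(1-m)\big[\|u\|\,g(m)Z-kZ^2\big].\tag{A4}$$

**Punishment.** Take $\Phi(x)=x(1-x^n)^{-1/n}$. Its derivative $(1-x^n)^{-1-1/n}$ is increasing, and $x(1-x)\Phi'=\Phi/g_P$. With this $\Phi$, for either choice of $g$, (1) and (A1) give

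$$\tfrac12\dot S\le\Big\langle u\rho\,\frac{g(x)}{g_P(x)}\Big\rangle+k\Big\langle\rho\Big(1-\frac1{g_P(x)}\Big)\Big\rangle-k\theta SZ^2.\tag{A5}$$

Define $q$ by $q(\Phi(x)^2)=1-1/g_P(x)$, so that $q(0)=0$. From

$$x(1-x)\frac{g_P'(x)}{g_P(x)}=x-\frac{nx^n}{g_P(x)}\tag{A6}$$

we find

$$q'(\Phi(x)^2)=\frac{(1-x^n)^{2/n}}{2x}\Big(1-\frac{nx^{n-1}}{g_P(x)}\Big).$$

Since $g_P(x)/x^{n-1}=\sum_{j=0}^{n-1}x^{-j}$ decreases to $n$, both factors are positive and strictly decreasing on $(0,1)$. So $q$ is strictly concave. For $g=g_P$ and $\theta=1$, (A2) and (A5) yield

$$\frac{\dot S}{2S}\le\|u\|Z+kq(S)Z^2-kZ^2=\|u\|Z-\frac{kZ^2}{g_P(m)}.$$

Here $\dot S/(2S)=\dot m/[m(1-m)g_P(m)]$, so (A4) holds again.

**Conclusion.** Multiplying (A4) by $p(m)$ and completing the square gives

$$\frac{n^2}2\|u\|^2\ge p(m)\dot m+\frac{n^2}2\Big(\|u\|-\frac{2kZ}{g(m)}\Big)^2.$$

Therefore $J\ge\int_{x_0}^{m(t_f)}p\ge J^{\rm u}$.

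If $J=J^{\rm u}$, then for almost every $t$ we have $\|u\|=2kZ/g(m)>0$ and equality in each preceding estimate. Equality in (A2) makes $x$ spatially constant. Equality in the Cauchy–Schwarz inequality then makes $u$ spatially constant, so $u=2k/g(x)$. This proves Theorem 1(i). ∎

## Appendix B: Cost bounds on a general habitat

**Proof of Theorem 1(iii).** By (A6),

$$-x(1-x)\frac{p_P'(x)}{p_P(x)}=1-\frac{2nx^n}{g_P(x)}.$$

The right side decreases strictly from $1$ to $-1$. Also $p_R(x)=p_P(1-x)$. In both cases, therefore, $p$ decreases on $(0,x_*)$ and increases on $(x_*,1)$.

Define $W(x)=\int_0^xp(\max\{y,x_*\})\,dy$. It is convex and satisfies $0<W'\le p$. Convexity gives $\langle W'(x)\mathcal Lx\rangle\le0$, and (4) gives $W'(x)\,x(1-x)[ug(x)-k]\le(nu)^2/2$. Integrating, and using Jensen's inequality at $t_f$, we obtain for every $t_1\in[0,t_f]$

$$\int_{t_1}^{t_f}\frac{n^2}2\|u\|^2dt\ge W(1-\delta)-\langle W(x(t_1))\rangle.\tag{B1}$$

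For $t_1=0$ and $x_0\ge x_*$, the right side equals $J^{\rm u}$. ∎

**Lower bound in Theorem 2.** We have $W(1-\delta)=B\ln(1/\delta)+O(1)$. If $\theta=0$, the claim is (B1) with $t_1=0$.

Let $\theta>0$. For both incentives we use $\Phi(x)=x(1-x^n)^{-1/n}$, and we put $s=\sqrt S$. The following bounds hold:

$$\frac g{g_P}\le g(0),\qquad1-\frac1{g_P}\le x\le\phi,\qquad\langle\phi^3\rangle\le sSZ\le sSZ^2.$$

As long as $s<\theta$, (A5) therefore gives

$$\frac{\dot s}s\le g(0)\|u\|Z-k(\theta-s)Z^2\le\frac{g(0)^2\|u\|^2}{4k(\theta-s)},$$

that is,

$$\frac{n^2}2\|u\|^2\ge A(\theta-s)\frac{\dot s}s.\tag{B2}$$

We have $s(0)=\Phi(x_0)\le2x_0<1$ and $s(t_f)\ge1-\delta>\theta/2$. Let $t_1$ be the first time at which $s\ge\theta/2$. If $t_1>0$, integrating (B2) shows that the cost on $[0,t_1]$ is at least $\theta A\ln(1/x_0)-O(1)$. If $t_1=0$, the same bound holds because $x_0\ge\theta/4$.

In either case $S(t_1)\le1$. Near $x=1$, $W$ grows logarithmically while $\Phi^2$ grows as a power of $1/(1-x)$. Hence $W\le C'(1+\Phi^2)$ for some constant $C'$, and $\langle W(x(t_1))\rangle\le2C'$. Adding (B1) proves the lower bound.

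**Upper bound in Theorem 2.** Normalize the profile by $\langle\phi^2\rangle=1$, and put $\kappa=k+\mathcal E(\phi)$. Then

$$U:=g(0)u_\phi=\frac{2\kappa\phi^2}{\langle\phi^4\rangle},\qquad\langle U\phi^2\rangle=2\kappa,\qquad\langle U^2\rangle=4k\kappa\,\Theta(\phi).$$

The choice $U\propto\phi^2$ is the classical one for optimizing an eigenvalue at given $\|U\|$ [15]. Let $\lambda$ be the largest eigenvalue of $\mathcal L+U-k$, and let $\psi>0$ be its eigenfunction with $\max\psi=1$. Testing with $\phi$ gives $\lambda\ge\kappa$.

Choose $\Gamma\ge\lambda$ such that, at every site,

$$x(1-x)[u_\phi g(x)-k]\ge(U-k)x-\Gamma x^2\qquad(0\le x\le1).$$

Put $\sigma_1=\lambda/(2\Gamma)$. If $x_0\ge\sigma_1$, omit the first stage. Otherwise let $\dot\sigma=\lambda\sigma-\Gamma\sigma^2$ with $\sigma(0)=x_0$. Since $\psi^2\le\psi\le1$, the function $\sigma\psi$ is a subsolution of (1) under $u_\phi$ and starts below $x_0$.

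End the first stage when $\sigma=\sigma_1$. This takes time $\lambda^{-1}\ln(2\sigma_1/x_0-1)\le\lambda^{-1}\ln(1/x_0)$, and so costs at most

$$\frac{n^2\langle U^2\rangle}{2g(0)^2\lambda}\ln\frac1{x_0}\le\Theta(\phi)A\ln\frac1{x_0}.$$

Now $x\ge x_1:=\sigma_1\min\psi$ everywhere. Apply $u=2k/g(y(t))$, where $y$ solves $\dot y=ky(1-y)$ starting from $x_1$, until $y=1-\delta$. By comparison, $x\ge y$ at every site. This stage costs $\int_{x_1}^{1-\delta}p=B\ln(1/\delta)+O(1)$, which proves (9).

Together with (5), the bounds (9) give the limit in Theorem 2. Choosing $\Theta(\phi)<1$ gives Theorem 1(ii). ∎

## Appendix C: Calculation of the habitat constant

**Existence of minimizers.** On a network or a ring, minimize $\Theta$ over all real functions of finite energy with $\langle\phi^2\rangle=1$. On a network this set is compact. On a ring, the bound $\langle\phi^4\rangle\le\max\phi^2\le1+C\mathcal E(\phi)^{1/2}$ keeps minimizing sequences bounded in $H^1$, which embeds compactly in $L^4$. A minimizer therefore exists, and replacing it by its absolute value makes it nonnegative.

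The Euler–Lagrange equation and the strong maximum principle make this minimizer positive, and smooth on the ring. So the minimum is $\theta$, and the equation reads

$$\mathcal L\phi+2k\theta\phi^3=[2k+\mathcal E(\phi)]\,\phi.\tag{C1}$$

**(a) Island model.** Write a nonconstant profile as $\phi=a+bw$, with $a,b>0$, $\langle w\rangle=0$ and $\langle w^2\rangle=1$. Then $\mathcal E(\phi)=\mu b^2$. The bound on the kurtosis of $M$ numbers [16] states that $\langle w^4\rangle\le1+\tau^2$, where $\tau=(M-2)/\sqrt{M-1}$. Consequently,

$$\operatorname{Var}(\phi^2)=\|2abw+b^2(w^2-1)\|^2\le b^2(2a+\tau b)^2\le\frac{M^2}{M-1}\,b^2(a^2+b^2).\tag{C2}$$

For $\phi=(s,1,\dots,1)$ with $s\ne1$,

$$\frac{\operatorname{Var}(\phi^2)}{\langle\phi^2\rangle\operatorname{Var}\phi}=\frac{M(s+1)^2}{s^2+M-1},$$

which tends to $M^2/(M-1)$ as $s\to M-1$. With (7), this proves the threshold.

The first inequality in (C2) is an equality for $w=(M-1,-1,\dots,-1)/\sqrt{M-1}$, because then $w^2-1=\tau w$. Substituting this $w$ in a nonconstant minimizer, and taking absolute values, does not increase $\Theta$. This gives a minimizer of the stated form.

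**(b) Ring.** The elliptic profiles used here are those of [14]. Up to translation, a nonconstant positive periodic solution of (C1) has the classical form

$$k\theta\phi^2=Db^2\operatorname{dn}^2(bz\,|\,\nu),\qquad2k+\mathcal E(\phi)=Db^2(2-\nu),\tag{C3}$$

with $0<\nu<1$ and $b=2jK/L$ for a positive integer $j$. A minimizer has $j=1$, since otherwise $\phi(z/j)$ has the same moments and smaller energy. Averaging (C3), with $\langle\operatorname{dn}^2\rangle=E/K$, gives $\theta=4KE/\Lambda$.

With $h_s=(1-\nu\sin^2s)^{1/2}$,

$$KE=\frac12\int_0^{\pi/2}\!\!\int_0^{\pi/2}\Big(\frac{h_s}{h_t}+\frac{h_t}{h_s}\Big)ds\,dt.$$

For $s\ne t$, the ratio $h_s/h_t$ moves away from $1$ as $\nu$ grows. So $KE$ increases strictly from $\pi^2/4$. Since $\theta\le1$, a nonconstant minimizer requires $\Lambda>\pi^2$. Conversely, if $\Lambda>\pi^2$, then $1+\varepsilon\cos(2\pi z/L)$ violates (7) for small $\varepsilon$.

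The function $f=\operatorname{dn}$ satisfies $f''=(2-\nu)f-2f^3$ and $f'^2=(2-\nu)f^2-f^4-(1-\nu)$. These imply

$$3\langle f'^2\rangle=(2-\nu)E/K-2(1-\nu).$$

Inserting $\mathcal E(\phi)=Db^2\langle f'^2\rangle K/E$ into (C3) gives (10).

Conversely, each root of (10) gives a normalized profile that solves (C1) with $4KE/\Lambda$ in place of $\theta$. Multiplying that equation by $\phi$ and averaging shows that $\Theta(\phi)=4KE/\Lambda$. Since $KE$ is increasing, the smallest root gives the minimum.

As $L\to\infty$, (10) forces $\nu\to1$. Then $E\to1$, $(1-\nu)K\to0$ and $4K^2\sim3\Lambda$. Hence $\theta\sim\sqrt{12/\Lambda}$ and $b\to\sqrt{3k/D}$, and (8) and (C3) give the limiting profile.

**(c) Square, and (d) higher dimensions.** Rescale to the unit torus, normalize $\int\phi^2=1$, and put $G=\int|\nabla\phi|^2$. Then

$$\Theta(\phi)=\frac{\Lambda+G}{\Lambda\int\phi^4}.\tag{C4}$$

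We use Weinstein's inequality [17], in which the constant is optimal:

$$\int_{\mathbb R^2}f^4\le\frac2N\int_{\mathbb R^2}f^2\int_{\mathbb R^2}|\nabla f|^2,\qquad f\in H^1(\mathbb R^2).\tag{C5}$$

For the upper bounds, take a normalized, smooth, compactly supported $f\ge0$. The functions $\varepsilon^{-d/2}f(z/\varepsilon)$ are limits of profiles, so they may be used in (C4). For $d\ge3$ they give $\Theta=O(\varepsilon^{d-2})$, which proves (d). For $d=2$, letting $\varepsilon\to0$ and taking $f$ nearly optimal in (C5) gives $\theta\le N/(2\Lambda)$.

For the lower bounds, let $\eta(v)$, $0<v<1$, be the decreasing rearrangement of $\phi$. On the unit square torus, a region of area $v$ has perimeter at least $\min\{2\sqrt{\pi v},\,2,\,2\sqrt{\pi(1-v)}\}$ [18], and hence at least $2\sqrt{\pi v(1-v)}$. By the Pólya–Szegő argument, in the spherical form of [19], $\eta$ is absolutely continuous and

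$$G\ge4\pi\int_0^1v(1-v)\,\eta'(v)^2dv.\tag{C6}$$

Write $\eta^2-1=\int_0^1(-\eta^2)'(a)\,(\mathbf 1_{[0,a]}-a)\,da$. The Minkowski and Cauchy–Schwarz inequalities give

$$\|\eta^2-1\|_{L^2}\le\int_0^12\eta|\eta'|\sqrt{a(1-a)}\,da\le\sqrt{G/\pi}.$$

Thus $\int\phi^4\le1+G/\pi$, and (C4) gives $\theta=1$ for $\Lambda\le\pi$.

For large $\Lambda$ we transplant $\eta$ to the plane. Let $\chi(z)=e^{-\pi|z|^2/2}$, $v(z)=1-\chi(z)^2$ and $f=\chi\,\eta(v)$. The map $v$ sends the measure $\chi^2dz$ to Lebesgue measure on $(0,1)$. Moreover,

$$|\nabla v|^2=4\pi(1-v)^2\ln\frac1{1-v}\le4\pi v(1-v),\qquad-\Delta\chi\le2\pi\chi.$$

It follows that $\int f^2=1$ and $\int f^4=\int_0^1(1-v)\eta^4dv$. By (C6),

$$\int|\nabla f|^2=\int\chi^2|\nabla\eta(v)|^2-\int\eta(v)^2\chi\Delta\chi\le G+2\pi.$$

Since $\eta$ decreases, $v\eta(v)^2\le\int_0^v\eta^2$, so $\int_0^1v\eta^4dv\le1/2$. Applying (C5) to $\chi$ shows that $1/2\le2\pi/N$. Applying it to $f$ then gives

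$$\int\phi^4\le\frac2N(G+2\pi)+\frac12\le\frac2N(G+3\pi).$$

Such inequalities, with an unspecified constant in place of $3\pi$, are known on compact manifolds [20]. For $\Lambda\ge3\pi$, (C4) now gives $\theta\ge N/(2\Lambda)$. ∎

## Appendix D: The two-patch example

Consider punishment, with $\mu_{12}=k$. Let $y(t)$ be the trajectory of the uniform rule, and let $w$ be a Lipschitz function that vanishes at $0$ and $t_f$. Prescribe the two patch trajectories

$$x_\pm=y\pm\varepsilon\xi,\qquad\xi=y(1-y)g(y)\,w,$$

and define $u_\pm$ by (1). These controls are positive for small $\varepsilon$.

Put $\gamma=y(1-y)g'(y)/g(y)$. Then $(\mathcal Lx)_\pm=\mp2k\varepsilon\xi$, and differentiation gives

$$u_\pm-\frac{2k}{g(x_\pm)}=\pm\varepsilon\,[\dot w+k(2+\gamma)w]+O(\varepsilon^2),\qquad p'(y)\xi^2=-2kn^2(1-2y+2\gamma)w^2.$$

Insert these in (4), using $x(1-x)[ug-k]=\partial_tx-\mathcal Lx$, and integrate the term in $w\dot w$ by parts. The result is

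$$J-J^{\rm u}=\frac{n^2\varepsilon^2}2\int_0^{t_f}(\dot w^2+k^2Vw^2)\,dt+O(\varepsilon^3),$$

where

$$V=(2+\gamma)^2-y(1-y)\gamma'(y)-8(1-2y+2\gamma).$$

By (A6), $\gamma=y-\beta$ with $\beta=ny^n/g_P(y)$. We have $0\le\gamma\le y$, $\beta\le ny^n$ and $y\beta'\le n\beta$. For $n\ge5$ and $y\le1/3$, it follows that

$$V\le-4+3y+2y^2+n(n+12)y^n<-2.$$

The trajectory $y$ passes from $0.05$ to $1/3$ in time $T=k^{-1}\ln9.5>\pi/(\sqrt2\,k)$. Let $w$ be half a sine wave on that time interval and zero elsewhere. The integral is at most $(\pi^2/T^2-2k^2)\int w^2<0$. Hence $J<J^{\rm u}$ for small $\varepsilon\ne0$. ∎
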